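# A First-Order Proof of the Regret Bound for Online Self-Repair

Claude

*Autonomous unpublished manuscript*

***Abstract*—A reactive system can repair itself by treating its $m$ candidate fixes as the arms of an adversarial bandit. Seshia proved that the CE3 strategy for this problem has regret $O(\sqrt{Tm\ln m})$ over $T$ rounds. That proof, like the shortest textbook proofs for the related Exp3 strategy, expands the weight update and then controls a quadratic remainder.**

**We give a proof in which no remainder arises. We exhibit a concave function of the weights that, in every round of every execution, falls by at least a fixed multiple of the cost incurred. Checking this takes one line, using a tangent and the inequality $e^x\ge 1+x$. The theorem follows by summing over rounds and taking an expectation.**

## I. Introduction

A self-repairing system tries one candidate fix in each round and learns only whether that fix worked. Seshia [1] modeled this as an adversarial bandit problem and proposed CE3, a cost-based version of the Exp3 strategy of Auer et al. [2]. The main result of [1], Theorem 3 there, bounds the regret of CE3 by $O(\sqrt{Tm\ln m})$.

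The usual proof of such a bound has four parts:

1. a regret inequality for exponential weights run on estimated costs, with a quadratic remainder;
2. a second-moment bound on the estimates, to control that remainder;
3. a conversion between the normalized weights and the distribution actually sampled, which mixes in uniform exploration;
4. the unbiasedness of the estimates.

*We replace the first three parts by one deterministic inequality about the action that was played.* Our contributions are as follows:

- *A proof with no remainder term:* We choose the potential so that its tangent already pays for the cost of the round. The proof needs no quadratic expansion, second moment, or change of distribution, and it cites no regret bound.
- *The full theorem:* We analyze CE3 unchanged, with its original parameter. The same proof covers every horizon, every $\gamma\in(0,1]$, and all costs in $[0,1]$.
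- *A comparison on the textbook case:* The shortest existing proofs concern Exp3 without uniform exploration. Our argument applies there too. A one-line refinement gives the standard constant $\sqrt2$ in that case and improves the explicit constant of [1] for CE3.

**Related Work.** Tracking the total weight and comparing it with the weight of the best action goes back to Littlestone and Warmuth [3]. Auer et al. [2] combined this with unbiased importance-weighted estimates. We use both ideas.

The simplest analyses we know use costs and omit uniform exploration, following Stoltz [4]. See Bubeck and Cesa-Bianchi [5, Theorem 3.1], Lattimore and Szepesvári [6, Chapter 11], Hazan [7, Lemma 6.3], and Foster and Rakhlin [8, Proposition 3.3]. These proofs contain parts 1, 2 and 4, and need part 3 as well to cover CE3. The step $\ln z\le z-1$, common in such proofs, is the tangent inequality for the first term of our potential.

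Abernethy et al. [9] study potentials whose gradient is the sampling distribution, and they exploit the fact that only one coordinate changes per round. Our potential is built on the same principle, with a shifted gradient. They work in coordinates where the potential is convex, which leaves a divergence term that they bound through the Hessian.

Two analyses are closest to ours. Neu [10], building on Kocák et al. [11], bounds the realized cost of Exp3-IX on every execution, using the estimated cost of one action and a small multiple of the estimated costs of all actions. Our summed inequality has the same form, but Neu reaches it through the quadratic bound. Zhang et al. [12, Proposition A.4] use $e^{-x}\le 1/(1+x)$ in the analysis of Exp3, as we do. They obtain a damped quadratic remainder and then bound its expectation.

The bound and the elementary inequalities are thus known. What we believe to be new is the choice of potential that lets the tangent inequality finish the argument.

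## II. Framework

We first fix notation and then explain where the potential comes from.

### A. Terminology

There are $m\ge2$ *actions* and $T\ge1$ *rounds*. Action $i$ has *cost* $C_i(t)\in[0,1]$ in round $t$. In [1] the cost is $1$ for a failure and $0$ otherwise. We write

$$C_i=\sum_{t=1}^T C_i(t),\qquad C_{\rm best}=\min_i C_i,\qquad C_{\rm avg}=\frac1m\sum_{i=1}^m C_i .$$

A strategy keeps a vector $w(t)$ of positive *weights*, with sum $W_t$. Expectations are over the strategy's random choices.

### B. Overview of Approach

Suppose an action drawn with probability $p$ fails. CE3 multiplies its weight by $e^{-\eta/p}$, where $\eta$ is the learning rate. Since $e^{-\eta/p}\le p/(p+\eta)$, the action loses at least a fraction $\eta/(p+\eta)$ of its weight.

We therefore look for a potential $\Phi$ that values a fractional loss in weight $i$ at the rate $p_i+\eta$. That is, we want $w_i\,\partial_i\Phi=p_i+\eta$. To first order, every failure then lowers $\Phi$ by at least $\eta$, whichever action failed. Integrating this equation gives a positive combination of logarithms, which is concave. The true decrease is therefore at least the first-order decrease.

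## III. Online Learning: Formulation and Theoretical Results

### A. The Multi-Armed Bandit Problem

As in [1], [2], the costs are arbitrary and are fixed before the first round. In round $t$ the strategy chooses an action $i_t$ and observes only $C_{i_t}(t)$.

**Definition 1** *The* regret *of a strategy is $E\big[\sum_{t=1}^T C_{i_t}(t)\big]-C_{\rm best}$.*

### B. Repair Strategy

**The CE3 Strategy.** Figure 1 gives the strategy of [1], with $\gamma/m$ abbreviated to $\eta$.

> **Parameter:** $\gamma\in(0,1]$. Put $\eta=\gamma/m$.
>
> **Initialization:** $w(1)=(1,\dots,1)$.
>
> **In round $t$:**
>
> 1) Draw $i_t$ from the distribution $p_i(t)=(1-\gamma)\,w_i(t)/W_t+\eta$.
> 2) Multiply the weight of $i_t$ by $\exp\big(-\eta\,C_{i_t}(t)/p_{i_t}(t)\big)$ and keep the other weights. Call the result $w(t+1)$.

Fig. 1. **Strategy CE3.** Its total cost is $C_{\rm CE3}=\sum_{t=1}^T C_{i_t}(t)$.

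The result to be proved is the following.

**Theorem 1** *(Seshia [1, Theorem 3]) If $m\ln m\le(e-1)T$ and $\gamma=\sqrt{\frac{m\ln m}{(e-1)T}}$, then the regret of CE3 is $O(\sqrt{Tm\ln m})$.*

We obtain it from a bound that holds for every value of the parameter.

**Theorem 2** *For all $T\ge1$ and $\gamma\in(0,1]$,*

$$E[C_{\rm CE3}]\le(1-\gamma)\Big(C_{\rm best}+\frac{m\ln m}{\gamma}\Big)+2\gamma\,C_{\rm avg}.$$

Since $C_{\rm avg}\le T$, the regret is at most $\frac{m\ln m}{\gamma}+2\gamma T$. For the $\gamma$ of Theorem 1 this equals $\frac{e+1}{\sqrt{e-1}}\sqrt{Tm\ln m}$, so Theorem 1 follows.

*Proof of Theorem 2:* Define

$$\Phi(w)=(1-\gamma)\ln\sum_{i=1}^m w_i+2\eta\sum_{i=1}^m\ln w_i .$$

This function is concave on positive vectors, and at $w=w(t)$ it satisfies $w_i\,\partial_i\Phi=p_i(t)+\eta$.

Let the action played in round $t$ have probability $p$ and cost $c$. Only its weight changes, and it loses the fraction $1-e^{-\eta c/p}$. Using in turn that $\Phi$ lies below its tangent at $w(t)$, that $e^{-x}\le1/(1+x)$ for $x\ge0$, and that $c\le1$, we get

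$$\Phi(w(t))-\Phi(w(t+1))\;\ge\;(p+\eta)\big(1-e^{-\eta c/p}\big)\;\ge\;(p+\eta)\,\frac{\eta c}{p+\eta c}\;\ge\;\eta c. \tag{1}$$

Given the earlier rounds, $\ln w_i$ falls in round $t$ by $\eta C_i(t)/p_i(t)$ with probability $p_i(t)$, and is otherwise unchanged. Hence

$$E[\ln w_i(T+1)]=-\eta\,C_i. \tag{2}$$

Now sum (1) over $t$ and take expectations. We have $\Phi(w(1))=(1-\gamma)\ln m$, and $W_{T+1}$ is at least the final weight of a best action. So (2) gives

$$\eta\,E[C_{\rm CE3}]\;\le\;\Phi(w(1))-E[\Phi(w(T+1))]\;\le\;(1-\gamma)(\ln m+\eta\,C_{\rm best})+2\eta^2\sum_{i=1}^m C_i .$$

Dividing by $\eta=\gamma/m$ completes the proof. ■

**Adaptive Environments.** Inequality (1) holds on every execution. If the costs in round $t$ may depend on $i_1,\dots,i_{t-1}$, then (2) holds with $E[C_i]$ in place of $C_i$. Theorem 2 then holds with the same substitution in the definitions of $C_{\rm best}$ and $C_{\rm avg}$.

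## IV. Case Study: Other Parameters and Textbook Exp3

The proof of Theorem 1 is complete. This section compares the argument with earlier ones on their own strategies and constants.

### A. Two Versions

In Figure 1, let $\eta>0$ and $\gamma\in[0,1]$ be unrelated. Put $\beta=\gamma/m$ and sample from $p_i(t)=(1-\gamma)w_i(t)/W_t+\beta$. The case $\eta=\beta$ is CE3, and the case $\gamma=0$ is the Exp3 of [5], [7], [8].

Replace the coefficient $2\eta$ in $\Phi$ by $\beta+\eta$. Then $w_i\,\partial_i\Phi=p_i+\eta$ again, so (1) and (2) hold as written. The regret is therefore at most

$$\frac{\ln m}{\eta}+(\gamma+\eta m)\,T .$$

For $\gamma=0$ and $\eta=\sqrt{\ln m/(mT)}$, this is $2\sqrt{Tm\ln m}$. Thus even for textbook Exp3, line (1) replaces both the quadratic regret inequality and the second-moment bound. Adding uniform exploration changes only the coefficients of $\Phi$.

### B. Sharper Constants

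The proof in [1] passes through the explicit bound $\frac{m\ln m}{\gamma}+(e-1)\gamma T$, whereas our first-order argument has $2$ in place of $e-1$. A quadratic estimate, used only here, lowers our constant to $3/2$.

In the setting of Section IV-A, use the coefficient $\beta+\eta/2$ in $\Phi$, and put $x=\eta c/p$. Apply the tangent inequality to the first term of $\Phi$ and compute the change in the second term exactly. Since $1-e^{-x}\ge x-x^2/2$ and $p\ge\beta$, the potential falls by at least

$$(p-\beta)\Big(x-\frac{x^2}{2}\Big)+\Big(\beta+\frac\eta2\Big)x\;=\;px+\frac x2\big(\eta-(p-\beta)x\big)\;\ge\;\eta c .$$

The last step uses $(p-\beta)x\le px=\eta c\le\eta$. The rest of the proof is unchanged, and it bounds the regret by

$$\frac{\ln m}{\eta}+\Big(\gamma+\frac{\eta m}{2}\Big)T .$$

For CE3 this is $\frac{m\ln m}{\gamma}+\frac32\gamma T$, which implies the explicit bound of [1] because $\frac32<e-1$. For $\gamma=0$ and $\eta=\sqrt{2\ln m/(mT)}$, it is the bound $\sqrt{2Tm\ln m}$ of [5].

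## V. Conclusion

The regret bound for CE3 rests on two facts. Each unit of incurred cost lowers a concave potential by at least $\eta$, and the logarithm of each weight falls in expectation by $\eta$ times that action's cost. Once the potential is matched to the sampling rule, the first fact follows from a tangent, and neither the variance of the estimates nor the uniform exploration needs a separate argument.
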